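# The Query Cost of Optimal Jarzynski Weights in Annealed Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed Langevin Monte Carlo can be corrected by importance weights. The weights of least variance are the ratios $w_k=\pi_k/p_k$ of the annealed target to the law of the chain. We show that an algorithm that queries the potential cannot, in general, attain the accuracy that this variance promises.

We construct smooth targets on $\mathbb R^d$ with polynomially bounded Hessians. On these targets, a chain of polynomial length along the linearly scheduled geometric path has $\operatorname{var}(w_k)\le 1+o(1)$ at every step. Yet every algorithm needs $\Omega(2^{d/7})$ queries, in the worst case, to sample within total variation $1/5$ or to estimate the velocity of the probability-flow ODE to a small constant error.

The worst-case cost is set by an upper bound $B$ on the negative moments $\mathbb E[1/w_k]$. For every $B$ between $d$ and $2^{d/7}$, our construction forces $\Omega(B)$ queries. Conversely, suppose that the Hessians are at most $L$, the step size is at most $1/(4Ld)$, and the final weight has bounded variance. Then a particle filter run backwards along the $K$ steps of the chain samples to any fixed accuracy with $O(K^3B)$ queries. The linear dependence on $B$ is therefore sharp.

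## 1 Introduction

We study sampling from a density $\rho\propto e^{-V}$ on $\mathbb R^d$, given access to $V$ and its derivatives. For multimodal targets, a common strategy is to run a Langevin chain through densities $\pi_0,\dots,\pi_K=\rho$ and to remove its bias with importance weights (Jarzynski, 1997; Neal, 2001). These weights depend on a choice of backward kernels. The choice of least variance gives $w_k=\pi_k/p_k$, where $p_k$ is the marginal density of the chain.

Huang (2026) builds a flow ODE sampler on these weights. Proposition 2 of that paper identifies them as optimal, and a mixture of transition densities is used to estimate $p_k$. Proposition 3 then states an $O(1/n)$ mean squared error for the resulting velocity estimator with $n$ particles, for targets that are Gaussian convolutions of compactly supported measures. The constant is not quantified.

If $p_K$ could be evaluated exactly, a bounded variance of $w_K$ would allow sampling to any fixed accuracy from a bounded number of chains. One may hope that a better estimator of $p_K$, or a learned backward kernel, comes within a polynomial factor of this ideal. In this work we determine how far that hope can be realized for smooth targets. We prove three things.

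- **Small variance is not enough.** There are targets with polynomial smoothness whose optimal weights have variance below any prescribed positive constant along the whole path. On them, no algorithm with subexponentially many queries improves the worst-case total variation guarantee of the *unweighted* chain by more than a factor of $2+o(1)$. Constant-error velocity estimation is exponentially hard as well (Proposition 1).
- **A negative moment gives the cost.** If $\mathbb E[1/w_k]\le B$ for all $k$, with $d\le B\le 2^{d/7}$, then $\Omega(B)$ queries are necessary in the worst case. For small steps and bounded $\operatorname{var}(w_K)$, $O(K^3B)$ queries suffice (Propositions 1 and 2).
- **The geometric path can run a computation.** A class of annealing programs on the hypercube can be realized by unadjusted Langevin steps on the ordinary geometric path, with the bounds on the weights preserved (Proposition 4).

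Our hard targets are bounded smooth perturbations of a Gaussian potential. They are not Gaussian convolutions, so they lie outside Assumption 2 of Huang (2026). They limit what can be gained from the optimality result of that paper, which needs no such assumption.

**Related work.** The optimal backward kernel is due to Del Moral et al. (2006). Doucet et al. (2022) approximate it by score matching. Mixture approximations of the marginal density appear in Klaas et al. (2005), and Crucinio and Johansen (2023) analyze them for bounded weights. To our knowledge, no lower bound was known for the cost of attaining the optimal weights.

The exponential query lower bounds of Ge et al. (2018) and He and Zhang (2025) hide mass in a ball that no efficient algorithm finds. An efficient chain then has enormous optimal weights, so those bounds do not address our question. Our chain covers the target at every temperature. Zhou and Suzuki (2026) obtain lower bounds that survive a warm start, but for targets with good isoperimetry, where the complexity is at most polynomial. Chehab et al. (2024) show that tempered Langevin dynamics itself can be slow, whereas our bound concerns all algorithms.

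The backward filter of Section 3 is an instance of the meta-inference scheme of Lew et al. (2022). We analyze it with the usual martingale decomposition, in the manner of the $\chi^2$ bounds of Golowich et al. (2026). We add an average over the endpoint and a cancellation for Langevin kernels, which together reduce the error to $B$.

The lower bound borrows several ideas:

- computing, uncomputing and erasing (Landauer, 1961; Bennett, 1973);
- hardness of posterior sampling through inversion (Gupta et al., 2024);
- escorted dynamics (Vaikuntanathan and Jarzynski, 2008), compared with the true chain by Girsanov's theorem (Guo et al., 2025);
- treating a control parameter as a coordinate of the system (Deffner and Jarzynski, 2013).

Section 2 fixes the setting and states the lower bound. Section 3 gives the matching algorithm, Section 4 describes the hard targets, and Section 5 concludes. The proofs are in the appendices.

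## 2 Sampling with Optimal Weights

### 2.1 The Flow ODE and the Annealed Chain

The interpolant $\alpha(t)\mathbf z+\beta(t)\mathbf y$, with independent $\mathbf z\sim N(0,\mathbf I_d)$ and $\mathbf y\sim\rho$, has the probability-flow velocity (Albergo et al., 2023)

$$\mathbf v(t,\mathbf x)=\frac{\dot\alpha(t)}{\alpha(t)}\,\mathbf x+\Lambda(t)\,\mathbb E\big[\mathbf y\mid \alpha(t)\mathbf z+\beta(t)\mathbf y=\mathbf x\big],\qquad \Lambda=\dot\beta-\frac{\dot\alpha}{\alpha}\beta. \tag{2.1}$$

The conditional expectation is estimated from an annealed chain. We use the geometric path with the linear schedule,

$$V_k(\mathbf x)=\Big(1-\frac kK\Big)\frac{|\mathbf x|^2}{2}+\frac kK V(\mathbf x),\qquad \pi_k\propto e^{-V_k},$$

and the updates

$$\mathbf x_0\sim\pi_0,\qquad \mathbf x_{k+1}=\mathbf x_k-\delta\nabla V_k(\mathbf x_k)+\sqrt{2\delta}\,\boldsymbol\epsilon_k,\qquad \boldsymbol\epsilon_k\sim N(0,\mathbf I_d). \tag{2.2}$$

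Write $\mu_k(\mathbf x_k,\mathbf x_{k+1})$ for the transition density and $p_k$ for the density of $\mathbf x_k$.

### 2.2 Jarzynski Weights

Backward kernels $\nu_k$ define the normalized Jarzynski weight

$$\tilde w=\frac{\rho(\mathbf x_K)}{\pi_0(\mathbf x_0)}\prod_{k=0}^{K-1}\frac{\nu_k(\mathbf x_{k+1},\mathbf x_k)}{\mu_k(\mathbf x_k,\mathbf x_{k+1})}.$$

Put $w_k=\pi_k(\mathbf x_k)/p_k(\mathbf x_k)$. Then $\mathbb E[\tilde w\mid\mathbf x_K]=w_K$, and $\tilde w=w_K$ when the $\nu_k$ reverse the chain. Thus $w_K$ has the least variance. Note that

$$\operatorname{var}(w_k)=\chi^2(\pi_k\|p_k),\qquad \mathbb E[1/w_k]=1+\chi^2(p_k\|\pi_k).$$

Run $n$ independent chains, select one with probability proportional to $\tilde w$, and return its endpoint. The law $\hat\rho$ of the output satisfies the standard bound (cf. Agapiou et al., 2017)

$$\mathrm{TV}(\hat\rho,\rho)\le \mathbb E[\tilde w^2]/n. \tag{2.3}$$

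Indeed, by Jensen's inequality the selected path has density at least $n/(\tilde w+n-1)\ge1-\tilde w/n$ with respect to the path law tilted by $\tilde w$.

### 2.3 A Lower Bound for All Algorithms

A *query* returns $V$ and all its derivatives at one point, exactly. Algorithms may be adaptive and randomized, have unlimited computation, and know the family from which $V$ is taken.

**Proposition 1.** *There is an absolute constant $C\ge2$ with the following property. Fix $\kappa\in(0,1)$ and $0<\varepsilon<(1-\kappa)/2$. There is $c>0$ such that, for all large $d$ and every $B\in[d,2^{d/7}]$, some finite family $\mathcal V$ of smooth potentials on $\mathbb R^d$ and some point $\mathbf x_\star$ with $|\mathbf x_\star|\le d^C$ satisfy (a)–(d).*

*(a) For every $V\in\mathcal V$, the function $V-\frac12|\cdot-\mathbf x_\star|^2$, its gradient, and $\nabla^2V$ are bounded by $d^C$.*

*(b) Let $K\ge d^{3C}$ and $\delta=d^C/K$. Uniformly in $V\in\mathcal V$ and $0\le k\le K$,*

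$$\mathbb E\,(w_k-1/\kappa)_+^2=o(1),\qquad \mathbb E[1/w_k]\le B.$$

*In particular, $\operatorname{var}(w_k)\le 1/\kappa-1+o(1)$ and $\mathrm{TV}(p_k,\pi_k)\le1-\kappa+o(1)$.*

*(c) For every algorithm making at most $cB$ queries, there is $V\in\mathcal V$ on which its output law satisfies*

$$\mathrm{TV}(\hat\rho,\rho)\ge\frac{1-\kappa}{2}-\varepsilon.$$

*(d) Fix $t$ with $\alpha(t)>0$, and let $d$ be large depending also on $\beta(t)/\alpha(t)$. For every estimator $\hat{\mathbf v}$ making at most $cB$ queries, there is $V\in\mathcal V$ with*

$$\mathbb E\,\big|\hat{\mathbf v}-\mathbf v(t,\beta(t)\mathbf x_\star)\big|^2\ge\Lambda(t)^2\Big(\frac{1-\kappa}{2}-\varepsilon\Big)^2.$$

The proof is in Appendix A.

For example, take $\kappa=1/2$ and $B=2^{d/7}$. By (2.3), $n$ chains with exact optimal weights have error at most $(2+o(1))/n$. Without those weights, error $1/5$ costs $\Omega(2^{d/7})$ queries. This holds for any use of resampling, any change of path, and any subsequent ODE phase.

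The bound also applies to learned backward kernels.

**Corollary 1.** *In the setting of Proposition 1, suppose that one algorithm, given query access to any $V\in\mathcal V$, chooses backward kernels and evaluates $\tilde w$ on a given path, up to the normalizing constant of $\rho$. Suppose that it uses at most $Q$ queries, training included, and that $\mathbb E[\tilde w^2]\le R$ for all $V\in\mathcal V$. Then $(K+Q)R\ge c'B$, where $c'>0$ depends only on $\kappa$ and $\varepsilon$.*

*Proof.* Apply (2.3) with $n=\lceil 2R/(\frac{1-\kappa}2-\varepsilon)\rceil$ independent runs. The error is below the bound in (c), so $n(K+Q)>cB$. ∎

## 3 Estimating the Weights by a Backward Filter

Algorithm 1 estimates $p_K(\mathbf y)$ by moving particles backwards from $\mathbf y$ with a plain Gaussian random walk. Let $\nu(\mathbf y,\cdot)$ be the density of $N(\mathbf y,2\delta\mathbf I_d)$, and set $V_{-1}=V_0$.

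> **Algorithm 1: Backward estimate of $p_K(\mathbf y)$**
>
> 1. **Input:** a point $\mathbf y$ and a number of particles $n$. Set $\mathbf y^{(i)}=\mathbf y$ for all $i$.
> 2. **For** $k=K-1,\dots,0$:
>    - Draw $\mathbf x^{(i)}\sim\nu(\mathbf y^{(i)},\cdot)$ independently.
>    - Set $G^{(i)}=\dfrac{e^{-V_{k-1}(\mathbf x^{(i)})}\,\mu_k(\mathbf x^{(i)},\mathbf y^{(i)})}{e^{-V_k(\mathbf y^{(i)})}\,\nu(\mathbf y^{(i)},\mathbf x^{(i)})}$ and $\bar G_k=\frac1n\sum_iG^{(i)}$.
>    - Draw new $\mathbf y^{(1)},\dots,\mathbf y^{(n)}$ independently from the $\mathbf x^{(i)}$, with probabilities proportional to $G^{(i)}$.
> 3. **Output:** $\hat p(\mathbf y)=(2\pi)^{-d/2}e^{-V_{K-1}(\mathbf y)}\prod_k\bar G_k$.

One run makes $nK+1$ queries and uses only values and gradients.

**Proposition 2.** *Suppose that $\nabla^2V_k\preceq L\mathbf I_d$ and $\mathbb E[1/w_k]\le B$ for all $k<K$, and that $\delta\le1/(4Ld)$. Then*

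$$\mathbb E\left|\frac{\hat p(\mathbf x_K)}{p_K(\mathbf x_K)}-1\right|\le K\sqrt{\frac{2B}{n}}. \tag{3.1}$$

*If also $\mathbb E[w_K^2]\le R$, then for any $\varepsilon\in(0,1)$ an algorithm that knows $B$ and $R$ samples within total variation $\varepsilon$ of $\rho$ with $O(R^3K^3B/\varepsilon^7)$ queries.*

The proof is in Appendix B.

The family of Proposition 1 meets these hypotheses with $L=d^C$, $K=\lceil d^{3C}\rceil$ and $R=1/\kappa+o(1)$. At any fixed accuracy below $(1-\kappa)/2$, its query complexity therefore lies between $\Omega(B)$ and $d^{O(1)}B$.

## 4 Construction of the Hard Targets

The chain will evaluate a hidden function at a random input and then erase the input. The target mass of the resulting states depends on whether each output has one preimage or $m$. Deciding this requires a search among about $B$ candidates. The difficulty is to perform the erasure while the weights stay between $1/B$ and $1/\kappa$. We first do so on the hypercube.

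### 4.1 Annealing Programs

Let $\Omega=\{\pm1\}^D$. We regard functions on $\Omega$ as densities with respect to the uniform law. Write $\langle f\rangle$ for the average of $f$, and $\langle f\rangle_i$ for its average over bit $i$.

A *program* is a sequence of positive unnormalized targets $\Pi_0,\dots,\Pi_U$ and laws $P_0,\dots,P_U$, with $\Pi_0=P_0\equiv1$. Each move is of one of two types.

- A *reweighting* changes $\Pi$ arbitrarily and sets $P_u=P_{u-1}$.
- A *gate at bit $i$* requires $\langle\Pi_u\rangle_i=\langle\Pi_{u-1}\rangle_i$ and sets

$$P_u=\Pi_u\,\langle P_{u-1}\rangle_i/\langle\Pi_{u-1}\rangle_i. \tag{4.1}$$

Thus a gate resamples bit $i$ from its conditional law under $\Pi_u$. With $\kappa$ fixed, call the program *$B_0$-admissible* if $U\le D^2$ and

$$\kappa\le\Pi_u\le P_u\le B_0\Pi_u\quad\text{for all }u. \tag{4.2}$$

Let $J=2^\ell$ and $D\ge6\ell+1$. Split a vertex $\sigma$ into one bit $b$, an *input* $a$ of $2\ell$ bits, a *label* $y$ of $3\ell$ bits, an *index* $j$ of $\ell$ bits, and unused bits.

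For a power of two $m\le J$, let $\mathcal F_m$ be the set of injections $F:a\mapsto(y,j)$ under which every label that occurs does so exactly $m$ times. Write $\mathcal S$ for the image of $F$ and $S$ for the set of its labels. Then $|\mathcal S|=J^2$ and $|S|=J^2/m$.

There are two kinds of *elementary query*. A forward query returns $F(a)$. An inverse query at $(y,j)$ reports whether $y\in S$, and returns $F^{-1}(y,j)$ if it exists.

**Proposition 3.** *Fix $\kappa\in(0,1)$ and let $\ell$ be large. To each $F\in\mathcal F_m$ one can assign a $3mJ$-admissible program so that the following hold.*

*(1) The types of the moves and the gated bits do not depend on $F$ or $m$. All values $\Pi_u(\sigma)$ at one vertex are obtained from two elementary queries, by a rule that does not involve $m$.*

*(2) $\Pi_U=\kappa+(1-\kappa)\,2J\,\mathbf 1\{b=-1,\ y\in S\}$.*

*(3) For any algorithm making $n\le J/2$ elementary queries, the runs on a uniform $F\in\mathcal F_1$ and on a uniform $F\in\mathcal F_m$ can be coupled to agree with probability at least $1-4mn/J$.*

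The proof is in Appendix C.

### 4.2 Embedding a Program in the Geometric Path

Let $d=D+1$ and $\mathbf x=(s,\mathbf z)\in\mathbb R\times\mathbb R^D$. Each bit becomes a double well in one coordinate of $\mathbf z$. The coordinate $s$ is a clock. Geometric annealing drags it from $0$ to a distant point $M$, and the potential reads the current move of the program from $s/M$.

**Proposition 4.** *There is an absolute constant $C\ge2$ with the following property. Fix $\kappa\in(0,1)$, let $d$ be large, and put $T=d^C$, $M=T^{3/4}$ and $\mathbf x_\star=(M,\mathbf 0)$. To each $B_0$-admissible program one can assign a smooth potential $V$ that satisfies Proposition 1(a) and the following. The $o(1)$ terms are uniform over programs.*

*(1) Uniformly in $K\ge T^3$ and $k\le K$, the chain (2.2) with $\delta=T/K$ has*

$$\mathbb E(w_k-1/\kappa)_+^2=o(1),\qquad\mathbb E[1/w_k]\le(1+o(1))B_0.$$

*(2) Given the types of the moves and the gated bits, $V$ is determined near any point by the values of the $\Pi_u$ at three vertices that depend only on that point.*

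*(3) Fix $\tau\ge0$ and let $\rho^\tau\propto\rho\,e^{-\tau|\cdot-\mathbf x_\star|^2/2}$. Under $\rho^\tau$, the law of $\operatorname{sgn}\mathbf z$ is within total variation $o(1)$ of $\Pi_U/\langle\Pi_U\rangle$. Moreover,*

$$\mathbb E z_i=\zeta\,\langle\sigma_i\Pi_U\rangle/\langle\Pi_U\rangle+o(1),$$

*where $\zeta\ge1$ depends only on $\tau$ and $d$.*

The proof is in Appendix D.

## 5 Conclusion

For smooth targets, the variance of the optimal Jarzynski weights does not control the cost of using them. That variance can be small at every temperature while every algorithm needs exponentially many queries. When it is bounded and the chain has polynomially many small steps, the worst-case cost is linear in the bound $B$ on $\mathbb E[1/w_k]$, up to polynomial factors, throughout $d\le B\le2^{d/7}$. The expense comes from states where the chain is much more likely to be than the annealed target is.

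Three questions remain open. We have not optimized the polynomial factors, and the best dependence on $K$ in Proposition 2 is unknown. The lower bound $(1-\kappa)/2$ differs by a factor of two from the guarantee of the unweighted chain. Finally, our proof uses cutoff functions to make queries local. It does not settle whether the same separation holds for Gaussian convolutions with an exact oracle.

## Appendix A: Proof of Proposition 1

**Step 1: The family.** Fix a power of two $m$ with $1/(\kappa m)\le\varepsilon/2$. Let $J=2^\ell$ be the largest power of two with $4mJ\le B$, and let $D=d-1$. For large $d$ we have $m\le J$ and $6\ell+1\le D$, and $J\to\infty$.

Let $\mathcal V$ consist of the potentials that Propositions 3 and 4 assign to $F\in\mathcal F_1\cup\mathcal F_m$. Part (a) and the two displayed bounds in (b) follow, since $(1+o(1))3mJ\le B$. The rest of (b) follows from $\mathbb Ew_k=1$, the identity $\mathrm{TV}(p_k,\pi_k)=\mathbb E(w_k-1)_+$, and

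$$w^2\le w/\kappa+w(w-1/\kappa)_+,\qquad (w-1)_+\le(1-\kappa)w+\kappa(w-1/\kappa)_+.$$

**Step 2: The two subfamilies look alike.** Each query to $V$ can be simulated with six elementary queries. We allow one extra query, so $n\le6cB+1$. Take $c=\varepsilon/(400m^2)$. Since $J>B/(8m)$,

$$4mn/J\le32m^2(6c+1/B)\le\varepsilon/2$$

for large $d$. In particular, $n\le J/2$. The runs on uniform elements of $\mathcal F_1$ and $\mathcal F_m$ can thus be coupled to agree with probability at least $1-\varepsilon/2$.

**Step 3: Their targets differ.** The second term of $\Pi_U$ carries the fraction

$$\omega_m=\frac{(1-\kappa)/m}{\kappa+(1-\kappa)/m}$$

of the total mass. Here $\omega_1=1-\kappa$ and $\omega_m\le\varepsilon/2$. The event $\{y\in S\}$ has uniform probability at most $1/J$. By Proposition 4(3), its probability for $\operatorname{sgn}\mathbf z$ under $\rho$ is $\omega_1+o(1)$ on $\mathcal F_1$ and $\omega_m+o(1)$ on $\mathcal F_m$.

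Use the extra query to test this event on the output. If the total variation error is at most $\eta$ for all $V\in\mathcal V$, then

$$\omega_1-\omega_m\le2\eta+\varepsilon/2+o(1).$$

This proves (c).

**Step 4: The velocity.** At $\mathbf x=\beta(t)\mathbf x_\star$, the conditional law in (2.1) is $\rho^\tau$ with $\tau=\beta(t)^2/\alpha(t)^2$. The mean of the bit $b$ is $-\omega_1$ or $-\omega_m$. By Proposition 4(3), velocities from the two subfamilies therefore differ by at least $|\Lambda(t)|(1-\kappa-\varepsilon/2-o(1))$.

The coupled estimates coincide with probability at least $1-\varepsilon/2$. Their two mean absolute errors thus sum to at least $|\Lambda(t)|(1-\kappa-\varepsilon-o(1))$. One of them is at least half of this, and Jensen's inequality gives (d). ∎

## Appendix B: Proof of Proposition 2

**Step 1: A martingale.** Put $\pi_{-1}=\pi_0$. The normalizing constants telescope. We may therefore define $G^{(i)}$ with $\pi_{k-1}$ and $\pi_k$ in place of the exponentials, and write $\hat p(\mathbf y)=\pi_{K-1}(\mathbf y)\prod_k\bar G_k$. Define random measures

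$$\Gamma_K=\pi_{K-1}(\mathbf y)\,\delta_{\mathbf y},\qquad\Gamma_k=\Gamma_{k+1}(1)\,\frac1n\sum_iG^{(i)}\delta_{\mathbf x^{(i)}}.$$

Given $\Gamma_{k+1}$, the pairs $(\mathbf y^{(i)},\mathbf x^{(i)})$ used at step $k$ are i.i.d. For $\phi\ge0$,

$$\mathbb E[\Gamma_k(\phi)\mid\Gamma_{k+1}]=\int\frac{\Gamma_{k+1}(d\mathbf y')}{\pi_k(\mathbf y')}\int\pi_{k-1}(\mathbf x)\mu_k(\mathbf x,\mathbf y')\phi(\mathbf x)\,d\mathbf x. \tag{B.1}$$

Hence $M_k=\Gamma_k(p_k/\pi_{k-1})$ is a martingale as $k$ decreases. It starts at $M_K=p_K(\mathbf y)$ and ends at $M_0=\hat p(\mathbf y)$. The conditional variance of $M_k$ is at most $n^{-1}\Gamma_{k+1}(1)\,\Gamma_{k+1}(\phi_k)$, where

$$\phi_k(\mathbf y')=\int\frac{p_k(\mathbf x)^2\mu_k(\mathbf x,\mathbf y')^2}{\pi_k(\mathbf y')^2\,\nu(\mathbf y',\mathbf x)}\,d\mathbf x.$$

**Step 2: Integrating over the endpoint.** Let $\bar{\mathbb E}$ denote expectation followed by integration in $d\mathbf y$. Clearly $\bar{\mathbb E}\Gamma_K=\pi_{K-1}$. By (B.1) and downward induction, $\bar{\mathbb E}\Gamma_{k+1}=\pi_k$ for every $k$. The Cauchy–Schwarz inequality gives

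$$\bar{\mathbb E}|\hat p-p_K|\le\frac1{\sqrt n}\sum_k\bar{\mathbb E}\sqrt{\Gamma_{k+1}(1)\Gamma_{k+1}(\phi_k)}\le\frac1{\sqrt n}\sum_k\sqrt{\pi_k(\phi_k)}. \tag{B.2}$$

The left side equals the left side of (3.1).

**Step 3: A cancellation.** Write $\mathbf y'=\mathbf x+\mathbf h$ and $\mathbf g=\nabla V_k(\mathbf x)$. Then

$$\frac{\mu_k(\mathbf x,\mathbf y')^2}{\nu(\mathbf y',\mathbf x)}=\nu(\mathbf 0,\mathbf h)\,e^{-\mathbf g\cdot\mathbf h-\delta|\mathbf g|^2/2},\qquad\frac{\pi_k(\mathbf x)}{\pi_k(\mathbf y')}\le e^{\mathbf g\cdot\mathbf h+L|\mathbf h|^2/2}.$$

The linear terms cancel in the product. Integrating over $\mathbf h$ yields

$$\pi_k(\phi_k)\le(1-2L\delta)^{-d/2}\int p_k^2/\pi_k\le2B.$$

Together with (B.2), this proves (3.1).

**Step 4: Sampling.** Run $n_0=\lceil3R/\varepsilon\rceil$ independent chains. Apply Algorithm 1 at each endpoint with $n=\lceil648n_0^2K^2B/\varepsilon^4\rceil$. Select an endpoint with probability proportional to $e^{-V}/\hat p$.

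By (3.1) and Markov's inequality, all $n_0$ relative errors are at most $\varepsilon/6$, except with probability $\varepsilon/3$. On that event, each selection probability is at least $1-\varepsilon/3$ times its value under exact weights. By (2.3), exact weights give error at most $\varepsilon/3$. The total error is therefore at most $\varepsilon$, and the cost is $O(n_0nK)$. ∎

## Appendix C: Proof of Proposition 3

The map $P_{u-1}\mapsto P_u$ in (4.1) is linear and positive, and it sends $\Pi_{u-1}$ to $\Pi_u$. A gate therefore preserves any constant upper or lower bound on $P/\Pi$. Define

$$G_\pm=2J^2\,\mathbf 1\{b=\pm1,\ (y,j)\in\mathcal S\},\qquad G_\circ=2J\,\mathbf 1\{b=-1,\ y\in S\}.$$

Then $\langle G_\pm\rangle=1$, and the average of $G_-$ over $j$ is $mG_\circ$.

**Step 1: Computing and uncomputing.** Take $\Pi=\kappa+(1-\kappa)G$, where $G$ runs through the uniform probability densities on the following sets:

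- $\Omega$, and then $\{b=1\}$;
- for $i=1,\dots,4\ell$, the set where $b=1$ and the first $i$ bits of $(y,j)$ agree with $F(a)$;
- for $i=1,\dots,2\ell$, the set where $b=1$, $(y,j)\in\mathcal S$, and $a$ agrees with $F^{-1}(y,j)$ outside its first $i$ bits.

Of two consecutive sets, one is the disjoint union of the other and its reflection in a single bit. Each move is thus a gate at that bit, and $P=\Pi$ throughout. The sizes of the sets do not depend on $F$ or $m$. We end at $\Pi=P=\kappa+(1-\kappa)G_+$.

**Step 2: Erasing the index in doubling batches.** Let $I=1+\lceil\log_2(J/\kappa)\rceil$. Put $\theta_0=0$ and $\theta_i=(1-\kappa)2^{i-I}$ for $1\le i\le I$. Consecutive values $\theta<\theta'$ satisfy

$$J\theta'\le\kappa+2J\theta. \tag{C.1}$$

The round from $\theta$ to $\theta'$ starts at $\Pi=\kappa+(1-\kappa-\theta)G_++\theta G_\circ$. With

$$\Pi^*=\kappa+(1-\kappa-\theta')G_++\theta G_\circ,$$

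it makes the following moves:

1. a gate at $b$, to $\Pi^*+(\theta'-\theta)G_-$;
2. a reweighting to $\Pi^*$;
3. a gate at each bit of $j$, keeping $\Pi^*$;
4. a reweighting to $\Pi^*+(\theta'-\theta)G_\circ$.

The last target of a round is the first target of the next. There are $6\ell+1+I(\ell+3)\le D^2$ moves in all. Claims (1) and (2), and the bound $\Pi_u\ge\kappa$, are immediate.

**Step 3: The bound $P\ge\Pi$.** Suppose that it holds at the start of a round. After move 1 we have $P\ge\Pi^*+(\theta'-\theta)G_-$. So $P\ge\Pi^*$ holds during moves 2 and 3.

On $\{b=-1\}$, the function $\Pi^*$ does not depend on $j$. There the gates of move 3 simply average over $j$. Afterwards $P\ge\Pi^*+(\theta'-\theta)mG_\circ$, which justifies move 4.

**Step 4: The bound $P\le3mJ\,\Pi$.** Only move 2 can increase $\max P/\Pi$, and it changes the ratio only on the support of $G_-$. Fix $y\in S$, the input $a$ and the unused bits. The gates of Step 2 conserve

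$$\sum_{b,j}P=2J\kappa+2mJ^2(1-\kappa).$$

After move 2 we therefore have $\sum_{b,j}(P-\Pi^*)\le2mJ^2\theta'$. Every term of this sum is nonnegative by Step 3.

On the support of $G_-$, inequality (C.1) gives $\Pi^*=\kappa+2J\theta\ge J\theta'$. The ratio there is at most $1+2mJ\le3mJ$. This proves (4.2).

**Step 5: Indistinguishability.** We may assume that no query is repeated. Define a *null oracle*, which does not depend on $m$, as follows. It answers a forward query with a uniform label that has not yet appeared in the transcript, together with a uniform index. It answers an inverse query as if $\mathcal S$ contained only the pairs returned so far.

Condition a uniform $F\in\mathcal F_m$ on a transcript of length less than $n$ that the null oracle could have produced. The conditional law is invariant under three kinds of permutation: of the unqueried inputs, of the unseen labels, and of the indices not yet seen with a given label. The next answer can depart from the null oracle in only three ways.

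- A forward query returns a label that was returned before. This has probability at most $nm/(J^2-n)$.
- An inverse query at an unseen label finds $y\in S$. This has probability at most $J^2/(J^3-n)$.
- An inverse query at a returned label and a new index finds a preimage. This has probability at most $(m-1)/(J-n)$.

Each bound is at most $2m/J$. Conditionally on no departure, the same symmetries show that the answer has the null law. The run can thus be coupled to the null run with failure probability at most $2mn/J$. Doing this for both $\mathcal F_1$ and $\mathcal F_m$ proves (3). ∎

## Appendix D: Proof of Proposition 4

Since $\langle P_u\rangle=1$, we have $\kappa\le\Pi_u\le2^D$, and we may assume $B_0\le2^D/\kappa$. Write $\gamma$ for the standard Gaussian density in any dimension.

The symbol $\mathrm{poly}$ denotes a quantity bounded by $d^{O(1)}$, with an absolute exponent that does not depend on $C$. We take $C$ large compared with these exponents.

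Put $H=D^4$. A quantity is *negligible* if it is at most $e^{-c_0H}$ for some constant $c_0>0$ and all large $d$. This property survives taking square roots and multiplying by $Te^{O(D^3)}$.

**Step 1: One-dimensional wells.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0\le h\le H$, define the probability densities

$$g_h^+\propto\gamma e^{-h\chi},\qquad g_h^-(x)=g_h^+(-x),\qquad g_h=\tfrac12(g_h^++g_h^-).$$

Then $g_0^\pm=\gamma$. Since $\int_2^\infty\gamma>1/44$, we also have $g_h^+\le44\gamma e^{-h\chi}$.

Let $\bar\chi_h=\int\chi g_h^+$. The flux $\iota_h(x)=\int_{-\infty}^x(\chi-\bar\chi_h)g_h^+$ satisfies $\partial_hg_h^++\partial_x\iota_h=0$ and

$$|\iota_h(x)|\le\min\Big(\int_{-\infty}^xg_h^+,\ \int_x^\infty g_h^+\Big)\le20\,g_h^+(x).$$

For $x\le2$, the last bound holds because $e^{-h\chi}$ is nondecreasing and $\int_{-\infty}^x\gamma\le20\gamma(x)$. For $x\ge2$, it is the Gaussian tail bound.

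Consequently, every positive combination $\varphi=a_+g_h^++a_-g_h^-$ solves a continuity equation in $h$. Its velocity $(a_+\iota_h(x)-a_-\iota_h(-x))/\varphi(x)$ is smooth and bounded by $20$, whatever the ratio $a_+/a_-$.

**Step 2: A path of densities on $\mathbb R^D$.** Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ for $|x|\ge1$. Put $\Psi_i(\mathbf z)=\prod_{l\ne i}\psi(z_l)$. Let $\sigma^{i,\pm}$ be $\operatorname{sgn}\mathbf z$ with bit $i$ set to $\pm1$. Define the smooth function

$$\Phi[\Pi,i,h](\mathbf z)=\frac12\sum_\pm\Pi(\sigma^{i,\pm})^{\Psi_i(\mathbf z)}\,g_h^\pm(z_i)\prod_{l\ne i}g_H(z_l).$$

We build a path $f_\lambda$, $0\le\lambda\le1$, from at most $4D^2+2$ phases of equal length. Each phase is traversed with a fixed smooth monotone parametrization that is constant near its ends.

In the first phase, $f_\lambda=\gamma$. In the second, $f_\lambda=g_h^{\otimes D}$, with $h$ rising from $0$ to $H$. This ends at $\Phi[1,i,H]$, for any $i$.

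Now suppose that move $u$ starts from $\Phi[\Pi_{u-1},i',H]$. A reweighting is a single *switch* phase, which interpolates geometrically to $\Phi[\Pi_u,i',H]$. A gate at $i$ has four phases:

- *switch:* interpolate geometrically to $\Phi[\Pi_{u-1},i,H]$;
- *merge:* follow $\Phi[\Pi_{u-1},i,h]$ as $h$ falls to $0$;
- *wait:* interpolate geometrically to $\Phi[\Pi_u,i,0]$;
- *split:* follow $\Phi[\Pi_u,i,h]$ as $h$ rises to $H$.

Let $W_\lambda=-\log(f_\lambda/\gamma)$, extended to be constant in $\lambda$ on each side of $[0,1]$. It is built from $h\chi$, $\Psi_i\log\Pi$ and one-dimensional log-normalizers by linear combinations and the function $\log(e^a+e^b)$. That function has bounded derivatives of every positive order. Hence $W$ and its derivatives in $(\lambda,\mathbf z)$ up to order two are bounded by $\mathrm{poly}$.

**Step 3: An escorted diffusion.** For $0\le t\le T$, write $f_{(t)}=f_{t/T}$. In the phases where $h$ varies, Step 1 gives a smooth field $\mathbf c_t$ with

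$$\partial_tf_{(t)}+\operatorname{div}(f_{(t)}\mathbf c_t)=0,\qquad|\mathbf c_t|\le\mathrm{poly}/T.$$

In merge and split phases this field points along coordinate $i$. Here we use that the coefficients of $g_h^\pm(z_i)$ do not depend on $z_i$. In all other phases, set $\mathbf c_t=0$. Let $q_t$ be the density of

$$d\mathbf Z_t=(\nabla\log f_{(t)}+\mathbf c_t)(\mathbf Z_t)\,dt+\sqrt2\,d\mathbf B_t,\qquad\mathbf Z_0\sim\gamma.$$

The function $f_{(t)}$ solves the Fokker–Planck equation of $\mathbf Z$ with an added term $e_tf_{(t)}$. Here $e_t=\partial_t\log f_{(t)}$ in switch and wait phases, and $e_t=0$ otherwise. For bounded $\phi$, the Feynman–Kac formula gives

$$\int\phi f_{(t)}=\mathbb E\Big[\phi(\mathbf Z_t)\exp\int_0^te_r(\mathbf Z_r)\,dr\Big].$$

Each switch or wait phase contributes at most $\log(2^D/\kappa)$ to $\int\|e_t\|_\infty dt$. Therefore

$$e^{-A}\le q_t/f_{(t)}\le e^A,\qquad A=O(D^3). \tag{D.1}$$

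**Step 4: The diffusion follows the program.** For $\sigma\in\Omega$, put

$$g^\sigma(\mathbf z)=\prod_lg_H^{\sigma_l}(z_l),\qquad\mathsf m[P]=2^{-D}\sum_\sigma P(\sigma)g^\sigma.$$

We claim that for every $t$ there are functions $\tilde f_t$ and $\tilde q_t$, at negligible $L^1$ distance from $f_{(t)}$ and $q_t$, such that

$$\tilde f_t\le\tilde q_t\le B_0\tilde f_t,\qquad\kappa\le\int\tilde f_t\le1. \tag{D.2}$$

We also claim that at the end of move $u$, the functions $f_{(t)}$ and $q_t$ are at negligible $L^1$ distance from $\mathsf m[\Pi_u]$ and $\mathsf m[P_u]$.

In the first two phases, $q_t=f_{(t)}$. Markov evolution contracts $L^1$, so the errors of later phases add. It therefore suffices to treat each move from the exact initial law $\mathsf m[P_{u-1}]$.

Call coordinate $l$ *settled at $\sigma_l$* if $\chi(\sigma_lz_l)<1/2$. Under $g_H^{\sigma_l}$, this fails with probability at most $44e^{-H/2}$. When it holds, $\operatorname{sgn}z_l=\sigma_l$ and $\psi(z_l)=1$. Moreover, the ratio

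$$g_H^{-\sigma_l}(z_l)/g_H^{\sigma_l}(z_l)=e^{-H(1-\chi(\sigma_lz_l))} \tag{D.3}$$

and its derivative are then negligible.

We compare $\mathbf Z$ with reference diffusions. Suppose that two diffusions have the same initial law and a bounded drift difference $\boldsymbol\Delta$. By Girsanov's theorem and Pinsker's inequality, their squared $L^1$ distance is at most $\frac12\int\mathbb E_{\rm ref}|\boldsymbol\Delta_t|^2dt$. Below, $|\boldsymbol\Delta|\le\mathrm{poly}$ everywhere. So it is enough that $\boldsymbol\Delta$ be negligible outside a set of negligible reference probability.

*Switch phases.* Let the phase go from $\Pi$ to $\Pi'$, with interpolation parameter $\theta$. Put $\Pi^{(\theta)}=\Pi^{1-\theta}\Pi'^{\,\theta}$. Where all coordinates are settled at $\sigma$, (D.3) gives

$$f_{(t)}=2^{-D}\Pi^{(\theta)}(\sigma)\,g^\sigma e^\xi,$$

with $\xi$ and $\nabla\xi$ negligible. For the component $g^\sigma$, take as reference the stationary Langevin diffusion of $g^\sigma$. The comparison shows that we may take $\tilde q_t=\mathsf m[P_{u-1}]$.

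The same formula shows that we may take $\tilde f_t=\mathsf m[\Pi^{(\theta)}]$. Indeed, outside the settled sets both $f_{(t)}$ and $\tilde f_t$ have negligible mass, since they are at most $2^Dg_H^{\otimes D}$. Both $\Pi$ and $\Pi'$ lie between $\max(\kappa,P_{u-1}/B_0)$ and $P_{u-1}$, so (D.2) holds.

*Merge, wait and split phases.* Fix the bits $\sigma_{-i}$ other than bit $i$. Superscripts $\pm$ denote values at the two remaining vertices. Let

$$\varphi_t=\tfrac12(\Pi^+g_h^++\Pi^-g_h^-),$$

with $\Pi=\Pi_{u-1}$ during the merge and $\Pi=\Pi_u$ during the split. At $h=0$, both choices give $\langle\Pi_u\rangle_i\,\gamma$, and this defines $\varphi_t$ during the wait. Where all coordinates $l\ne i$ are settled at $\sigma_l$,

$$f_{(t)}(\mathbf z)=2^{1-D}\varphi_t(z_i)\prod_{l\ne i}g_H^{\sigma_l}(z_l)\cdot e^{\xi}, \tag{D.4}$$

with $\xi$ and $\nabla\xi$ negligible. On this set, $\mathbf c_t$ is the velocity of $\varphi_t$.

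In the reference process, the coordinates $l\ne i$ are independent stationary Langevin diffusions for $g_H^{\sigma_l}$. Coordinate $i$ has drift $\partial_x\log\varphi_t$ plus the velocity of $\varphi_t$, and so transports $\varphi_t$ exactly. Let $\hat\varphi_t$ be the evolution of $\frac12(P_{u-1}^+g_H^++P_{u-1}^-g_H^-)$ under this one-dimensional diffusion. Positivity and (4.2) give

$$\varphi_t\le\hat\varphi_t\le B_0\varphi_t.$$

Define $\tilde f_t$ by dropping $e^\xi$ from (D.4) and summing over $\sigma_{-i}$. Define $\tilde q_t$ in the same way, with $\hat\varphi_t$ in place of $\varphi_t$. As in the switch phase, the $L^1$ errors are negligible, and (D.2) holds.

During the wait, coordinate $i$ of the reference is an Ornstein–Uhlenbeck process. The wait lasts at least $T/(4D^2+2)\ge H$ and starts from $\hat\varphi_t\le e^{O(D)}\gamma$. At its end, the spectral gap puts $\hat\varphi_t$ at negligible $L^1$ distance from

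$$\langle P_{u-1}\rangle_i\,\gamma=\frac{\langle P_{u-1}\rangle_i}{\langle\Pi_{u-1}\rangle_i}\,\varphi_t.$$

By (4.1), the split carries this to $\frac12(P_u^+g_H^++P_u^-g_H^-)$. Both claims follow.

**Step 5: Moments of the weights of the diffusion.** By (D.2), the integrals $\int(f_{(t)}-q_t)_+$ and $\int(q_t-B_0f_{(t)})_+$ are negligible. Also, $N_t=\int f_{(t)}$ lies in $[\kappa-o(1),1+o(1)]$. By (D.1),

$$\int q_t\Big(\frac{f_{(t)}}{q_t}-1\Big)_+^4\le e^{3A}\int(f_{(t)}-q_t)_+,\qquad\int q_t\Big(\frac{q_t}{f_{(t)}}-B_0\Big)_+^2\le e^{2A}\int(q_t-B_0f_{(t)})_+.$$

Both right sides are negligible. Thus $\bar w_t=f_{(t)}/(N_tq_t)$ satisfies

$$\|(\bar w_t-1/\kappa)_+\|_{L^4(q_t)}=o(1),\qquad\|1/\bar w_t\|_{L^2(q_t)}\le(1+o(1))B_0. \tag{D.5}$$

**Step 6: The potential.** Put $\widetilde W(\lambda,\mathbf z)=W_\lambda(\mathbf z)/\lambda$ for $\lambda>0$, and $\widetilde W=0$ otherwise. Since $W$ vanishes during the first phase, $\widetilde W$ is smooth. It and its first two derivatives are bounded by $\mathrm{poly}$. Define

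$$V(s,\mathbf z)=\tfrac12(s-M)^2+\tfrac12|\mathbf z|^2+\widetilde W(s/M,\mathbf z).$$

This satisfies Proposition 1(a). Near any point it involves only one phase, and each phase has at most two distinguished bits. It therefore uses the $\Pi_u$ only at $\operatorname{sgn}\mathbf z$ and at two of its neighbors. This proves (2).

With $\lambda=k/K$, the geometric path is

$$\pi_k(s,\mathbf z)\propto\gamma(s-\lambda M)\,f_\lambda(\mathbf z)\,e^{-\mathcal R_\lambda(s,\mathbf z)},\qquad\mathcal R_\lambda=\lambda\big[\widetilde W(s/M,\mathbf z)-\widetilde W(\lambda,\mathbf z)\big]. \tag{D.6}$$

The remainder satisfies

$$|\mathcal R_\lambda|+|\nabla\mathcal R_\lambda|\le\mathrm{poly}\cdot(1+|s-\lambda M|)/M. \tag{D.7}$$

**Step 7: Passing to the chain.** Independently of $\mathbf Z$, let

$$dS_t=-(S_t-Mt/T)\,dt+\sqrt2\,dB'_t,\qquad S_0\sim N(0,1).$$

Then $S_t\sim N(Mt/T-\eta_t,1)$, with $0\le\eta_t\le M/T$. Let $\bar p_t$ be the density of $\mathbf X_t=(S_t,\mathbf Z_t)$.

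The continuous interpolation of (2.2) has drift $-\nabla V_k(\mathbf x_k)$ on $[k\delta,(k+1)\delta)$. Evaluated along $\mathbf X$, its difference $\boldsymbol\Delta_t$ from the drift of $\mathbf X$ obeys

$$|\boldsymbol\Delta_t|\le|\nabla\mathcal R_{k/K}(\mathbf X_{k\delta})|+\mathrm{poly}\cdot\big(1/T+\delta+|\mathbf X_t-\mathbf X_{k\delta}|\big).$$

The process $\mathbf X_t-(Mt/T,\mathbf 0)$ solves the Ornstein–Uhlenbeck equation with an extra drift bounded by $\mathrm{poly}$. It therefore stays within $\mathrm{poly}$ of the stationary process with the same start and noise. Its sub-Gaussian norm is thus at most $\mathrm{poly}$, and that of $\mathbf X_t-\mathbf X_{k\delta}$ is at most $\mathrm{poly}\cdot\sqrt\delta$.

Using (D.7) and $\delta\le T^{-2}$, we obtain

$$\mathbb E\,e^{|\boldsymbol\Delta_t|^2/\varsigma^2}\le2,\qquad\varsigma=\mathrm{poly}\cdot T^{-3/4}.$$

For large $C$ we have $T\varsigma^2\to0$. For each fixed $r\ge0$, Jensen's inequality then gives

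$$\mathbb E\exp\Big(r\int_0^T|\boldsymbol\Delta_t|^2dt\Big)\le2^{rT\varsigma^2}\to1.$$

In particular, Novikov's condition holds. Let $\mathcal E$ be the Girsanov density of the interpolated chain with respect to $\mathbf X$. For every fixed integer $r$, positive or negative, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\mathcal E^r\le\Big[\mathbb E\exp\Big((r^2-r/2)\int_0^T|\boldsymbol\Delta_t|^2dt\Big)\Big]^{1/2}=1+o(1).$$

Fix $t=k\delta$ and $\lambda=k/K$, and take all norms under $\bar p_t$. The ratio $Y=p_k/\bar p_t$ is a conditional expectation of $\mathcal E$. So it obeys the same moment bounds, and it has mean $1$. Hence $Y$ and $1/Y$ tend to $1$ in every fixed $L^r$.

Write $\pi_k/\bar p_t=\bar w_t\,\Xi$. By (D.6), (D.7) and $\eta_t=o(1)$,

$$|\log\Xi|\le o(1)\,(1+|s-\lambda M|).$$

So $\Xi$ and $1/\Xi$ also tend to $1$ in every fixed $L^r$. Since $\pi_k/p_k=\bar w_t\Xi/Y$, Hölder's inequality and (D.5) give

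$$\mathbb E(w_k-1/\kappa)_+^2\le\|Y\|_3\big(\|(\bar w_t-1/\kappa)_+\|_3+\|\bar w_t\|_4\,\|\Xi/Y-1\|_{12}\big)^2=o(1),$$

$$\mathbb E[1/w_k]\le\|Y^2/\Xi\|_2\,\|1/\bar w_t\|_2\le(1+o(1))B_0.$$

This proves (1).

**Step 8: The final target.** Integrate out $s$, using (D.6) and (D.7) at $\lambda=1$. The $\mathbf z$-marginal of $\rho^\tau$ is proportional to $(1+o(1))f_1(\mathbf z)e^{-\tau|\mathbf z|^2/2}$, uniformly in $\mathbf z$.

By Step 4, $f_1$ is at negligible $L^1$ distance from $\mathsf m[\Pi_U]$. Both functions are at most $e^{O(D)}\gamma$. By the Cauchy–Schwarz inequality, the distance remains negligible after multiplication by $z_i$.

By symmetry, $\int g^\sigma e^{-\tau|\mathbf z|^2/2}$ is the same for all $\sigma$. By Jensen's inequality, it is at least $e^{-O(D)}$. Up to $o(1)$ in total variation and in each coordinate mean, the marginal is therefore the law of $(\sigma_lX_l)_l$. Here $\sigma\sim\Pi_U/\langle\Pi_U\rangle$, and the $X_l$ are i.i.d., independent of $\sigma$, with density proportional to $g_H^+(x)e^{-\tau x^2/2}$.

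This density is $O(e^{-H})\gamma$ on $(-\infty,1]$ and gives $[2,\infty)$ a mass bounded away from zero. Hence all $X_l$ are positive outside an event of negligible probability, and $\zeta=\mathbb EX_l\ge1$ for large $d$. This proves (3). ∎
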